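\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\overline{\mathcal X}}
\newcommand{\ds}{\mathsf d}
\newcommand{\mP}{\mathrm m_{\mathrm P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\e}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\PP}{\mathbb P}

\title[The sharp small-noise rate of reflected bridges]{The Sharp Small-Noise Rate of Reflected Schr\"odinger Bridges over Noncharacteristic Contact Three-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how closely the reflected sub-Riemannian Schr\"odinger bridge approximates optimal transport on a smooth bounded domain with non-characteristic boundary. At noise level $\e$ and in step $s$, the two costs differ by $O(\e^{2/(2s+1)})$, uniformly in the marginals, once $\e$ times the entropy of the target is subtracted. For contact structures in dimension three, the resulting exponent $2/5$ cannot be improved on any such domain. The worst case over smooth positive marginals has exact order $\e^{2/5}$, and one fixed pair of unbounded densities of finite entropy attains this order up to a logarithmic factor. The lower bound comes from a two-term formula for the reflected heat kernel. Between the ends of a short horizontal boundary arc of length $L$, we prove $\log p_t=-L^2/(2t)-(K+o(1))t^{-3/5}$, with an explicit constant $K>0$ that involves the first zero of $\mathrm{Ai}'$.
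\end{abstract}
\maketitle

\section{Introduction}
A Schr\"odinger bridge with small noise is often computed as a substitute for an optimal transport, and one then needs to know how much energy the noise adds. We address this question for the confined underactuated bridges introduced by Adu~\cite{Adu}. Let $\X\subset\R^d$ be a bounded connected domain with smooth boundary and inward unit normal $n$. Let the columns of $g=(g_1,\dots,g_m)$, $m<d$, be an orthonormal frame of a horizontal subbundle $\mathrm D$, with Popp measure $\mP$. The controlled state obeys
\begin{equation}\label{eq:sde}
dX_t=\frac\e2\sum_i\nabla_{g_i}g_i(X_t)\,dt+g(X_t)\bigl(u_t\,dt+\sqrt\e\,dW_t\bigr)+r(X_t)\,d\eta_t,\qquad r=\frac{gg^\top n}{|g^\top n|},
\end{equation}
where $\eta$ increases only on $\p\X$. We write $\mathrm R^{\e,\mu_0}$ for the law of $(X_t)_{t\le1}$ when $u=0$ and $X_0\sim\mu_0$. Let $\ds(a,b)$ be the least length of a horizontal path from $a$ to $b$ \emph{inside} $\Xb$. The two problems to be compared are
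\begin{align*}
\textbf{P1}:\quad\mathcal J_\e(\mu_0,\mu_f)&:=\inf\bigl\{\e\,\KL(\mathrm P\|\mathrm R^{\e,\mu_0}):X_0\sim\mu_0\text{ and }X_1\sim\mu_f\text{ under }\mathrm P\bigr\},\\
\textbf{P2}:\quad\mathcal J_0(\mu_0,\mu_f)&:=\inf_{\pi}\int\tfrac12\ds^2\,d\pi,
\end{align*}
where $\pi$ runs over the couplings of $\mu_0$ and $\mu_f$. For continuous positive densities, $\mathcal J_\e$ is the least steering energy $\mathbb E\int_0^1\frac12|u|^2dt$, see~\cite{Adu}. For $\mu_f=\rho_f\mP$ with $\Ent(\mu_f):=\int\rho_f\log\rho_f\,d\mP<\infty$, define the excess
\[
\Delta_\e(\mu_0,\mu_f):=\mathcal J_\e(\mu_0,\mu_f)-\mathcal J_0(\mu_0,\mu_f)-\e\,\Ent(\mu_f).
\]

We work under the geometric assumptions of~\cite{Adu}; in particular, the boundary is non-characteristic. We first show that $|\Delta_\e|\le C\e^{2/(2s+1)}$ in step $s$, with $C$ independent of the marginals (Theorem~\ref{thm:upper}). In step two this is $\e^{2/5}$. For $d=3$ and $m=2$ we prove that this exponent is optimal for \emph{every} admissible frame and domain (Theorem~\ref{thm:sharp}). The reason is our main result, Theorem~\ref{thm:kernel}, on the transition density $p_t$ at unit noise. If $d=3$, $m=2$, and $a,b$ are the ends of a short horizontal boundary arc $\gamma$ of length $L$, then
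\begin{equation}\label{eq:main}
\log p_t(a,b)=-\frac{L^2}{2t}-\bigl(5\pi^{2/5}+o(1)\bigr)\Bigl(\frac{\nu I_\gamma L^2}{6t}\Bigr)^{3/5}\qquad(t\downarrow0).
\end{equation}
Here $-\nu=-1.018\ldots$ is the largest zero of $\mathrm{Ai}'$, and $I_\gamma\in(0,1]$ is the integral~\eqref{eq:K}.

The mechanism can be seen for the fields $\p_x$ and $\p_y+x\p_z$ on $\{x\ge0\}$. An agent that travels along the wall in the $y$-direction, at distance about $\ell$ from it, spends energy $\e^2/\ell^2$ against the noise. It also drifts in $z$ by $\int x\,dy\approx\ell$. Because of the wall this drift has a fixed sign, and it can only be cancelled by moving backwards. A loop of length about $\sqrt\ell$ does this. The sum $\e^2/\ell^2+\sqrt\ell$ is smallest at $\ell\approx\e^{4/5}$, where it has order $\e^{2/5}$.

We close with earlier work. Reflected bridges with isotropic noise go back to~\cite{CH}. The paper~\cite{Adu} solves the sub-Riemannian problem at fixed $\e$ and lists the small-noise limit as work in progress. Without boundary, convergence of the values is proved in~\cite{AEG}; in Euclidean space the error is $O(\e)$ for marginals of finite entropy and variance~\cite{EMR}. The first term of~\eqref{eq:main} is Varadhan's formula, which is known in great generality~\cite{Ram}. Gaussian bounds up to the boundary are found in~\cite{GSC,LSC,Street}; they do not resolve a second term. The closest results are those of Ikeda and Kusuoka~\cite{IK} and Hsu~\cite{Hsu}. For Brownian motion outside a strictly convex obstacle, they obtain a second term of order $t^{-1/3}$, governed by $\nu$ and the curvature of the obstacle. The Airy boundary layer that we use is the one that appears there. In~\eqref{eq:main} the correction is larger and requires no curvature, because the strength of the layer is set by a loop whose radius tends to zero with the noise. On a contact manifold without boundary, the correction between distinct points is only $O(\log\frac1t)$~\cite{BBN}. The one-sided drift is analogous to the rigidity of Montgomery's abnormal minimizer~\cite{Mon}. Stretched-exponential decay caused by a drift term was found by Ben Arous and L\'eandre~\cite{BAL}. We know of no earlier occurrence of~\eqref{eq:main} or of the rate $\e^{2/5}$ for this problem.

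\section{Kernel bounds and a uniform rate}\label{sec:upper}
The following assumptions are in force throughout.

\begin{assumption}\label{as:1}
The fields $g_1,\dots,g_m$ are smooth and linearly independent near $\Xb$. The subbundle $\mathrm D$ is equiregular and bracket generating of step $s\ge2$.
\end{assumption}

\begin{assumption}\label{as:2}
The boundary is non-characteristic: $g^\top n\ne0$ on $\p\X$.
\end{assumption}

By~\cite[Propositions 2.5 and 2.7]{Adu}, the uncontrolled process is unique in law and has a smooth positive transition density on $\Xb\times\Xb$ with respect to $\mP$. At time $t$ this density is $p_{\e t}$. The generator is $\mathcal L_\e=\frac\e2\sum g_i^2$, with boundary condition $r\cdot\nabla f=0$. We put
\[
c_t:=-t\log p_t,\qquad c_0:=\tfrac12\ds^2,\qquad\nabla_H:=g^\top\nabla.
\]
The letters $c,C$ without subscripts denote positive constants that do not depend on $\e$ or $t$.

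We use two known estimates. For $a,b\in\Xb$ and $0<t\le1$,
\begin{gather}
c|a-b|\le\ds(a,b)\le C|a-b|^{1/s},\label{eq:holder}\\
c\,e^{-C\ds(a,b)^2/t}\le p_t(a,b)\le Ct^{-C}e^{-c\,\ds(a,b)^2/t}.\label{eq:gauss}
\end{gather}
Their sources are as follows. A smooth non-characteristic domain is non-tangentially accessible, hence uniform, for the ambient control distance~\cite{MM}. So $\ds$ is comparable to that distance, and~\eqref{eq:holder} follows from~\cite{NSW}. Volume doubling~\cite{NSW} and the Poincar\'e inequality~\cite{Jer} pass to the Neumann form of a uniform domain~\cite[Chapter 3]{GSC}. The form of $\mathcal L_1$ is
\[
\int_\X\Bigl(\tfrac12\nabla_Hf_1\cdot\nabla_Hf_2-(\beta\cdot\nabla_Hf_1)f_2\Bigr)d\mP
\]
with $\beta$ bounded, and its natural boundary condition is $r\cdot\nabla f=0$. For such forms, doubling and the Poincar\'e inequality give two-sided Gaussian bounds~\cite[Section 5]{LSC}, of which~\eqref{eq:gauss} is a weak version.

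Davies' method~\cite{Dav} supplies the correct constant in the upper bound.

\begin{lemma}\label{lem:davies}
For $0<t\le\frac12$ we have $c_t\ge c_0-Ct\log\frac1t$ on $\Xb\times\Xb$.
\end{lemma}
\begin{proof}
Let $P_t$ be the semigroup of $\mathcal L_1$, and let $A,B\subset\Xb$ be Borel sets. For $\lambda\ge0$ put $F=\ds(\cdot,B)$ and $f=e^{\lambda F}P_t1_B$. Since $|\nabla_HF|\le1$,
\[
\frac d{dt}\|f\|_2^2=\int\Bigl(-|\nabla_Hf|^2+\lambda^2f^2|\nabla_HF|^2+2f\beta\cdot(\nabla_Hf-\lambda f\nabla_HF)\Bigr)d\mP\le(\lambda^2+C\lambda+C)\|f\|_2^2.
\]
Integrating and choosing $\lambda=\ds(A,B)/t$ gives $\int_AP_t1_B\,d\mP\le Ce^{-\ds(A,B)^2/(2t)}$.

Now write $p_t(a,b)$ as the composition of $p_{t^3}$, $p_{t-2t^3}$ and $p_{t^3}$. Let $A$ and $B$ be the $\ds$-balls of radius $Mt$ about $a$ and $b$. By~\eqref{eq:gauss},
\[
p_t(a,b)\le Ct^{-C}\bigl(e^{-\ds(A,B)^2/(2t)}+e^{-cM^2/t}\bigr).
\]
Take $M$ large and use $\ds(A,B)\ge\ds(a,b)-2Mt$.
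\end{proof}

Bounds in the other direction come from controls. For an adapted control with $\int_0^1|u|^2dt<\infty$ almost surely, define its action by
\[
\mathcal S(u):=\frac12\int_0^1|u|^2dt+\sqrt\e\int_0^1u\cdot dW.
\]

\begin{lemma}\label{lem:control}
Let $0<\e\le h\le\frac12$ and $\Lambda\ge0$. Suppose that, with probability at least $\frac12$, a solution of~\eqref{eq:sde} started at $a$ satisfies $\ds(X_1,b)\le h$ and $\mathcal S(u)\le\Lambda$. Then
\[
c_t(a,b)\le\Lambda+C(1+\Lambda)h\qquad\text{at }t=(1+h)\e.
\]
\end{lemma}
\begin{proof}
Switch off the control when $\int|u|^2dt$ reaches $j$, apply Girsanov's theorem, and let $j\to\infty$. This gives
\[
\mathrm R^{\e,\delta_a}\bigl(\ds(X_1,b)\le h\bigr)\ge\mathbb E\bigl[e^{-\mathcal S(u)/\e};\ \ds(X_1,b)\le h\bigr]\ge\tfrac12e^{-\Lambda/\e}.
\]
By~\eqref{eq:gauss}, $p_{h\e}(q,b)\ge ce^{-Ch/\e}$ when $\ds(q,b)\le h$. The Chapman--Kolmogorov equation finishes the proof.
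\end{proof}

The next argument is a quantitative form of the tracking argument in the support theorem~\cite{SV}.

\begin{proposition}\label{prop:uniform}
For small $t$ we have $c_t\le c_0+Ct^{2/(2s+1)}$ on $\Xb\times\Xb$.
\end{proposition}
\begin{proof}
Let $\gamma:[0,1]\to\Xb$ be a shortest path from $a$ to $b$, with $\dot\gamma=g(\gamma)\bar u$ and $|\bar u|=\ds(a,b)$. Put $\omega=\e^{2s/(2s+1)}$. Let $\zeta^1,\dots,\zeta^m$ be independent stationary solutions in $(-\omega,\omega)$ of
\[
d\zeta^i=v^i\,dt+\sqrt\e\,dW^i,\qquad v^i=-\frac{\pi\e}{2\omega}\tan\frac{\pi\zeta^i}{2\omega}.
\]
These are Brownian motions conditioned to stay in the interval. Their invariant density is proportional to $\cos^2(\pi\zeta/2\omega)$, and their spectral gap is $3\pi^2\e/(8\omega^2)$. Hence $\mathbb Ev^i=0$, $\mathbb E(v^i)^2=(\pi\e/2\omega)^2$, and $\operatorname{Var}\int_0^1\bar u\cdot v\,dt\le C\e$. We use the control $u=\bar u+v$. By the Markov and Chebyshev inequalities, with probability at least $\frac34$,
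\begin{equation}\label{eq:action}
\mathcal S(u)\le c_0(a,b)+C(\e^2/\omega^2+\sqrt\e).
\end{equation}

We claim that $\sup_t|X_t-\gamma_t|\le C\omega$ with probability $1-o(1)$, uniformly in $a,b$. Cover $\Xb$ by finitely many interior charts and boundary charts. In the latter, take $\X$ to be a half-space and $r$ its unit normal. Split $[0,1]$ into a bounded number of intervals, on each of which a fixed neighborhood of $\gamma$ lies in one chart.

Consider one such interval $[t_0,t_1]$, and suppose that $|X_{t_0}-\gamma_{t_0}|\le M_0\omega$. In the chart, $X=\Gamma(U)$ and $\gamma=\Gamma(\gamma)$, where $\Gamma$ is the identity or the Skorokhod map of the half-space. It is $2$-Lipschitz in the uniform norm, and
\begin{align*}
U_t-\gamma_t={}&X_{t_0}-\gamma_{t_0}+O(\e)+\int_{t_0}^t\bigl(g(X)-g(\gamma)\bigr)\bar u\,dt'\\
&+\int_{t_0}^tg(\gamma)\,d\zeta+\int_{t_0}^t\bigl(g(X)-g(\gamma)\bigr)d\zeta.
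\end{align*}
The second integral is $O(\omega)$, by integration by parts. Stop when $|X-\gamma|$ reaches $M\omega$. The expected supremum of the third integral is then at most $CM\omega(\e/\omega+\sqrt\e)=o(\omega)$. So with probability $1-o(1)$ it is at most $\omega$, and Gronwall's inequality gives $|X-\gamma|\le C(M_0+1)\omega$ up to the stopping time, with $C$ independent of $M$. If $M>C(M_0+1)$, the stopping time is not reached. Induction over the intervals proves the claim.

By~\eqref{eq:holder}, we may take $h=C\omega^{1/s}$ in Lemma~\ref{lem:control}. Since $\omega^{1/s}=\e^2/\omega^2=\e^{2/(2s+1)}\ge\sqrt\e$, the proposition follows from~\eqref{eq:action}. Note that $(1+h)\e$ takes all small positive values.
\end{proof}

Our first result on bridges follows.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2} there are $C,\e_0>0$ such that
\[
-C\e\log\tfrac1\e\le\Delta_\e(\mu_0,\mu_f)\le C\e^{2/(2s+1)}
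\]
for all $\e\le\e_0$ and all probability measures $\mu_0,\mu_f$ on $\Xb$ with $\Ent(\mu_f)<\infty$.
\end{theorem}
\begin{proof}
Conditioning on the endpoints reduces Problem~1 to a static problem~\cite{Leo}, which gives
\begin{equation}\label{eq:static}
\Delta_\e=\inf_\pi\Bigl\{\int c_\e\,d\pi+\e\,\KL(\pi\|\mu_0\otimes\mu_f)\Bigr\}-\mathcal J_0.
\end{equation}
The lower bound follows from Lemma~\ref{lem:davies}.

For the upper bound we use the block approximation of~\cite{CDPS}. By~\eqref{eq:holder}, $\Xb$ has a partition into $k\le C\e^{-sd}$ sets $Q_i$ of $\ds$-diameter at most $\e$. If $\pi_0$ solves Problem~2, put
\[
\pi=\sum_{i,j}\pi_0(Q_i\times Q_j)\,\mu_0(\cdot\,|Q_i)\otimes\mu_f(\cdot\,|Q_j).
\]
Then $\KL(\pi\|\mu_0\otimes\mu_f)\le\log k$ and $\int c_0\,d\pi\le\mathcal J_0+C\e$. Now apply Proposition~\ref{prop:uniform}.
\end{proof}

\section{The transition density along the boundary}\label{sec:kernel}
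From now on we add the following.

\begin{assumption}\label{as:3}
We have $d=3$ and $m=2$. By Assumption~\ref{as:1}, $\mathrm D$ is then a contact structure and $s=2$.
\end{assumption}

A \emph{boundary arc} is an injective horizontal curve $\gamma:[0,1]\to\p\X$ of constant speed $L>0$. Since $\mathrm D\cap\mathrm T\p\X$ is a line field, such arcs start from every boundary point. We write $a=\gamma_0$ and $b=\gamma_1$, and introduce coordinates near $\gamma$.

By Assumption~\ref{as:2}, the problem $|\nabla_Hx|=1$, $x|_{\p\X}=0$, has a smooth solution near the boundary that is positive in $\X$. Let $N=g\nabla_Hx$, so that $N=r$ on $\p\X$. Let $T$ be the unit horizontal field orthogonal to $N$ with $\dot\gamma=LT$. Then $Tx=0$. Take flow-box coordinates $(y,z)$ on $\p\X$ with $T=\p_y$ and $\gamma_t=(Lt,0)$, and extend them to be constant along $N$. We obtain
\begin{equation}\label{eq:frame}
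N=\p_x,\qquad T=(1+x\kappa)\p_y+xw\,\p_z,\qquad\mathcal L_\e=\frac\e2(N^2+T^2)+\e(\beta_1N+\beta_2T),
\end{equation}
with smooth functions $\kappa,w,\beta_1,\beta_2$. The contact condition says that $w\neq0$ on the boundary. Put $w_t=w(\gamma_t)$, and multiply $z$ by a constant so that $w_t>0$ and $\max_tw_t=1$. Define
\begin{equation}\label{eq:K}
I_\gamma:=\int_0^1w_t^{2/3}\,dt,\qquad K_\gamma:=5\pi^{2/5}\Bigl(\frac{\nu I_\gamma L^2}6\Bigr)^{3/5}.
\end{equation}
The weight can be computed without these coordinates. If $\tilde z$ is any function near $\gamma$ with $d\tilde z\ne0$ and $g_1\tilde z=g_2\tilde z=0$ on $\p\X$, then $d\tilde z$ is a constant multiple of $dz$ along $\gamma$. So $w_t$ is $|[g_1,g_2]\tilde z|(\gamma_t)$ divided by its maximum.

\begin{lemma}\label{lem:short}
There is $L_0>0$ such that every boundary arc of length $L\le L_0$ is the unique shortest path in $\Xb$ between its ends. For such an arc there are $\lambda,c>0$ such that, for small $z,z'$,
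\begin{equation}\label{eq:margin}
\ds\bigl((0,0,z),(0,L,z')\bigr)\ge L-\lambda(z'-z)+c|z'-z|.
\end{equation}
\end{lemma}
\begin{proof}
By compactness, short arcs lie well inside charts~\eqref{eq:frame} of uniform size in which $\frac12\le w\le2$ and $|\kappa|\le C$. A horizontal path of length at most $2L$ from $(0,0,z)$ stays in the chart and has $x\le2L$. For $8L\le\varrho\le16L$, the function $F=y-z/\varrho$ satisfies
\begin{equation}\label{eq:F}
NF=0,\qquad TF=1-\frac x\varrho(w-\varrho\kappa).
\end{equation}
If $L_0$ is small, then $0\le TF\le1$ along the path, and $TF=1$ only where $x=0$. A path that ends at $(0,L,z')$ therefore has length at least $L-(z'-z)/\varrho$. For $z=z'=0$, equality holds only for $\gamma$. Taking the better of $\varrho=8L$ and $\varrho=16L$ gives~\eqref{eq:margin}.
\end{proof}

\begin{theorem}\label{thm:kernel}
Suppose that Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold. Let $\gamma$ be a boundary arc of length $L$ that is the unique shortest path in $\Xb$ between its ends $a,b$; for instance, let $L\le L_0$. Then
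\[
\log p_t(a,b)=-\frac{L^2}{2t}-\frac{K_\gamma+o(1)}{t^{3/5}}\qquad(t\downarrow0).
\]
\end{theorem}

Before the proof we fix the scales. For a parameter $\varrho>0$, which will be the radius of the loop, put
\begin{equation}\label{eq:scales}
\ell_t=\Bigl(\frac{\e^2\varrho}{2L^2w_t}\Bigr)^{1/3},\qquad E_t=\frac{\e^2}{2\ell_t^2}=\frac{L^2w_t\ell_t}\varrho,\qquad\mathcal E(\varrho)=\nu\int_0^1E_t\,dt=\nu I_\gamma\Bigl(\frac{\e^2L^4}{2\varrho^2}\Bigr)^{1/3}.
\end{equation}
Elementary calculus gives
\begin{equation}\label{eq:min}
\min_{\varrho>0}\bigl(\pi L\varrho+\mathcal E(\varrho)\bigr)=K_\gamma\e^{2/5},\quad\text{attained at }\varrho_*=\frac{2K_\gamma\e^{2/5}}{5\pi L},\quad\text{where }\pi L\varrho_*=\tfrac23\mathcal E(\varrho_*).
\end{equation}
Recall also that $\nu$ is the lowest eigenvalue of $-\p_\sigma^2+\sigma$ on $[0,\infty)$ with the Neumann condition. The theorem follows from the next two propositions, in which $\gamma$ is as in its statement. The first allows moving endpoints, which we need in Section~\ref{sec:sharp}.

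\begin{proposition}\label{prop:lower}
Let $z_\e\to0$, and let $a_\e=(0,0,z_\e)+O(\e)$ and $b_\e=(0,L,z_\e)+O(\e)$ be points of $\Xb$. Then
\[
c_\e(a_\e,b_\e)\ge\tfrac12L^2+(K_\gamma-o(1))\e^{2/5}.
\]
\end{proposition}
\begin{proof}
Let $\PP$ be the uncontrolled law started at $a_\e$, and let $\mathcal A=\{|X_1-b_\e|\le M\e\}$. For large $M$, estimate~\eqref{eq:gauss} gives
\[
p_{\e+\e^3}(a_\e,b_\e)=\mathbb E\,p_{\e^3}(X_1,b_\e)\le C\e^{-C}\bigl(\PP(\mathcal A)+e^{-L^2/\e}\bigr).
\]
Replacing $\e$ by $\e+\e^3$ affects neither the hypothesis nor the conclusion. So it suffices to prove
\begin{equation}\label{eq:goal}
-\e\log\PP(\mathcal A)\ge\tfrac12L^2+(K_\gamma-o(1))\e^{2/5}.
\end{equation}

\emph{Step 1: localization.} We show that for every $\vartheta>0$ there is $c>0$ such that, for small $\e$,
\begin{equation}\label{eq:tube}
\PP\bigl(\mathcal A,\ \sup\nolimits_t|X_t-\gamma_t|\ge\vartheta\bigr)\le e^{-(L^2/2+c)/\e}.
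\end{equation}
Divide $[0,1]$ into $\lceil1/\e\rceil$ equal intervals. By~\eqref{eq:gauss} and the strong Markov property, the probability that $X$ moves by $\vartheta/3$ within one of them is at most $e^{-c/\e^2}$. Otherwise, the event in~\eqref{eq:tube} forces $|X_t-\gamma_t|\ge\vartheta/2$ at a grid time $t\in(0,1)$. By Lemma~\ref{lem:davies}, this and $\mathcal A$ occur together with probability at most $C\e^{-C}e^{-D_\e/(2\e)}$, where
\[
D_\e=\inf\Bigl\{\frac{\ds(a_\e,q)^2}t+\frac{\ds(q,b')^2}{1-t}:0<t<1,\ |q-\gamma_t|\ge\frac\vartheta2,\ |b'-b_\e|\le M\e\Bigr\}.
\]
The expression in braces is the integral of the squared speed of a broken shortest path through $q$ at time $t$. Suppose that $\liminf D_\e\le L^2$. By compactness and lower semicontinuity of the energy, a limit of these paths is a constant-speed shortest path from $a$ to $b$ other than $\gamma$. This contradiction proves~\eqref{eq:tube}.

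\emph{Step 2: two profiles.} Fix a small $\delta>0$. Let $A$ solve
\[
A''=(1-2\delta)(\sigma-\nu)A,\qquad A(0)=1,\quad A'(0)=0.
\]
The lowest Neumann eigenvalue of $-\p_\sigma^2+(1-2\delta)\sigma$ is $(1-2\delta)^{2/3}\nu$, which exceeds $(1-2\delta)\nu$. By Sturm comparison, $A$ is positive and unbounded. Also $A'<0$ on $(0,\nu]$, so $A'$ has a first positive zero $\sigma_0>\nu$. Redefine $A$ to be constant on $[\sigma_0,\infty)$. It is now $C^1$ and piecewise $C^2$, it lies between two positive constants, and
\begin{equation}\label{eq:A}
A''\le(1-2\delta)(\sigma-\nu)A.
\end{equation}

Next let $U(v)=v-v^2/2$, so that $\int_0^2\sqrt{2U}\,dv=\pi/2$. Let $G(0)=0$ and $G'=\chi\sqrt{2(1-2\delta)U}$. Here $0\le\chi\le1$ is smooth, supported in $(\delta,2)$, and equal to $1$ on $[2\delta,2-2\delta]$. Define $\delta'$ by
\[
1-\delta'=\min\{1-2\delta,\ 2G(2-2\delta)/\pi\}.
\]
Then $\delta'\to0$ as $\delta\to0$.

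\emph{Step 3: supersolutions.} Let $\delta\e^{2/5}\le\varrho\le C\vartheta$. We take $\vartheta$ small depending on $\delta$, and then $\e$ small. Constants may depend on $\delta$ but not on $\varrho$. Put
\[
v=\frac{xw_t}\varrho,\qquad\sigma=\frac x{\ell_t},\qquad F=y-\frac z\varrho,\qquad S=\frac{L\varrho}{w_t}G(v).
\]
By~\eqref{eq:scales}, $L^2v=E_t\sigma$ and $E_t\le C\e^{2/5}$. On the region where $|q-\gamma_t|\le\vartheta$ and $v\le2-\delta$, define
\[
f_\pm(t,q)=A(\sigma)\exp\frac1\e\Bigl(LF\pm S-\frac{L^2t}2+(1-2\delta)\nu\int_0^tE_{t'}\,dt'\Bigr).
\]
Both functions satisfy $Nf_\pm=0$ on the boundary. Since $\sigma\le\sigma_0$ implies $v<\delta$, the product $A'(\sigma)G'(v)$ vanishes. Using $Tx=0$, $NF=0$ and $NS=LG'(v)$, we get
\begin{equation}\label{eq:compute}
\e\,\frac{(\p_t+\mathcal L_\e)f_\pm}{f_\pm}=\frac{L^2}2\bigl((TF)^2-1+G'(v)^2\bigr)+E_t\Bigl(\frac{A''}A+(1-2\delta)\nu\Bigr)\pm\p_tS+O(\e/\varrho).
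\end{equation}
The remainder contains $\e N^2S=O(\e/\varrho)$. It also contains $\e T^2F$, $\e\p_t\log A(\sigma)$ and the terms with $\beta_i$, all of which are $O(\e)$.

By~\eqref{eq:F}, $TF=1-v(1+O(\vartheta))$. Since $U(v)\ge\delta v/2$ in our region, for small $\vartheta$ we have
\[
\tfrac12\bigl(1-(TF)^2\bigr)=U\bigl(v(1+O(\vartheta))\bigr)\ge(1-\delta)U(v).
\]
If $v\le\delta$, then $G'=0$, $\p_tS=0$ and $(1-\delta)L^2U(v)\ge(1-2\delta)E_t\sigma$. By~\eqref{eq:A}, the main terms in~\eqref{eq:compute} have a nonpositive sum. If $\delta\le v\le2-\delta$, then $A''=0$ and $\p_tS=O(\varrho)$. The sum is at most $-\delta L^2U(v)+\nu E_t+C\varrho$, which is negative because $U(v)\ge\delta/2$. In both cases
\begin{equation}\label{eq:super}
(\p_t+\mathcal L_\e)f_\pm\le(C/\varrho)f_\pm.
\end{equation}

\emph{Step 4: switching at the top of the excursion.} Let $\tau_1$ be the first time that $v=2-2\delta$. Let $\tau_2$ be the first time that $v=2-\delta$ or $|X_t-\gamma_t|=\vartheta$. Define the continuous process
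\[
Y_t=e^{-Ct/\varrho}\begin{cases}f_+(t,X_t),&t\le\tau_1,\\ e^{2S(\tau_1,X_{\tau_1})/\e}f_-(t,X_t),&t\ge\tau_1.\end{cases}
\]
By It\^o's formula and~\eqref{eq:super}, $Y_{t\wedge\tau_2}$ is a positive supermartingale.

On $\mathcal A$, the function $S$ vanishes at times $0$ and $1$, and $F(X_1)-F(X_0)=L+O(\e/\varrho)$. Moreover $2S(\tau_1,X_{\tau_1})\ge(1-\delta')\pi L\varrho$, because $w_t\le1$. We apply Markov's inequality to $Y_{1\wedge\tau_2}/Y_0$ and use $\e/\varrho\le C\e^{3/5}$. This yields
\begin{align}
-\e\log\PP(\mathcal A,\ 1<\tau_2)&\ge\tfrac12L^2+(1-\delta')\mathcal E(\varrho)-C\e^{3/5},\label{eq:low}\\
-\e\log\PP(\mathcal A,\ \tau_1\le1<\tau_2)&\ge\tfrac12L^2+(1-\delta')\bigl(\pi L\varrho+\mathcal E(\varrho)\bigr)-C\e^{3/5}.\label{eq:high}
\end{align}

For a path in the $\vartheta$-tube, let $H=\max_tx(X_t)w_t\le C\vartheta$. Put
\[
\varrho_j=\delta\e^{2/5}\Bigl(\frac{2-\delta}{2-2\delta}\Bigr)^j,\qquad j\ge0.
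\]
If $H<(2-\delta)\varrho_0$, use~\eqref{eq:low} with $\varrho=\varrho_0$. Here $\mathcal E(\varrho_0)$ is a fixed multiple of $\delta^{-2/3}\e^{2/5}$, so it exceeds $K_\gamma\e^{2/5}$ when $\delta$ is small. Otherwise $(2-2\delta)\varrho_j\le H<(2-\delta)\varrho_j$ for one of $O(\log\frac1\e)$ indices $j$, and we use~\eqref{eq:high} with $\varrho=\varrho_j$, together with~\eqref{eq:min}. Adding these probabilities and~\eqref{eq:tube}, we get
\[
-\e\log\PP(\mathcal A)\ge\tfrac12L^2+(1-\delta')K_\gamma\e^{2/5}-C\e^{3/5}.
\]
Letting $\e\to0$ and then $\delta\to0$ proves~\eqref{eq:goal}.
\end{proof}

We now exhibit a control that attains this cost.

\begin{proposition}\label{prop:loop}
We have $c_t(a,b)\le\frac12L^2+(K_\gamma+o(1))t^{2/5}$.
\end{proposition}
\begin{proof}
Take $\varrho=\varrho_*$ and write $\mathcal E=\mathcal E(\varrho_*)$. Then $\ell_t$ is $\e^{4/5}$ times a fixed smooth positive function. We express $u$ and $W$ in the orthonormal frame $N,T$, which leaves $\mathcal S(u)$ unchanged. In the chart, \eqref{eq:sde} reads
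\begin{equation}\label{eq:chart}
\begin{aligned}
dx&=(u^1+\e\beta_1)\,dt+\sqrt\e\,dW^1+d\eta,\\
dy&=(1+x\kappa)(u^2dt+\sqrt\e\,dW^2)+O(\e)\,dt,\\
dz&=xw\,(u^2dt+\sqrt\e\,dW^2)+O(\e)\,dt.
\end{aligned}
\end{equation}
Extend $\kappa,w,\beta_i$ to smooth compactly supported functions on the half-space. We shall see that the process leaves the chart with probability $o(1)$; in the original system, the control is switched off if this happens. The symbols $o_\PP$ and $O_\PP$ refer to convergence and boundedness in probability.

\emph{The boundary layer.} Let $\phi(\sigma)=\mathrm{Ai}(|\sigma|-\nu)$. This is the positive $C^2$ ground state of $-\p_\sigma^2+|\sigma|$ on $\R$, with eigenvalue $\nu$. Write $\langle\cdot\rangle$ for the average with density proportional to $\phi^2$. The Rayleigh quotient equals $\nu$ and is stationary under dilations, so
\[
\langle(\phi'/\phi)^2\rangle=\nu/3,\qquad\langle|\sigma|\rangle=2\nu/3.
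\]
Let $\widetilde W$ be a Brownian motion independent of $W^2$, and let $\sigma_t$ be the solution, started at $0$, of
\[
d\sigma_t=\frac\e{\ell_t^2}\frac{\phi'}\phi(\sigma_t)\,dt+\frac{\sqrt\e}{\ell_t}\,d\widetilde W_t.
\]
This is a fixed positive recurrent diffusion with invariant density proportional to $\phi^2$, run at the deterministic speed $\e/\ell_t^2\asymp\e^{-3/5}$. Hence $\sigma_1=O_\PP(1)$. By the ergodic theorem, if $f\ge0$ and $\langle f\rangle<\infty$, then
\begin{equation}\label{eq:ergodic}
f(\sigma_t)\,dt\longrightarrow\langle f\rangle\,dt\quad\text{weakly on $[0,1]$, in probability.}
\end{equation}
We have $d(\ell_t\sigma_t)=\xi_t\,dt+\sqrt\e\,d\widetilde W_t$, where $\xi_t=(\e/\ell_t)(\phi'/\phi)(\sigma_t)+\dot\ell_t\sigma_t$. By~\eqref{eq:scales} and~\eqref{eq:ergodic},
\begin{equation}\label{eq:layer}
\frac12\int_0^1\xi^2dt=\frac{\mathcal E}3+o_\PP(\e^{2/5}),\qquad L\int_0^1w_t\ell_t|\sigma_t|\,dt=\frac{2\varrho\,\mathcal E}{3L}+o_\PP(\e^{4/5}).
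\end{equation}
By~\eqref{eq:ergodic} again, a time interval that shrinks to a point contributes only to the error terms in~\eqref{eq:layer}.

\emph{The loop.} Put $L'=L+2\pi\varrho$. Choose an interval $J\subset[0,1]$ of length $2\pi\varrho/L'$ that contains a fixed time at which $w_t=1$. Let $\theta_t$ equal $0$ before $J$ and $2\pi$ after $J$, and be linear on $J$. Set
\[
\bar x_t=\varrho(1-\cos\theta_t),\qquad x_t=|\bar x_t+\ell_t\sigma_t|,\qquad\iota_t=\operatorname{sgn}(\bar x_t+\ell_t\sigma_t)\in\{\pm1\},
\]
and use the control
\[
u^1=\iota\,(L'\sin\theta+\xi)-\e\beta_1,\qquad u^2=L'\cos\theta.
\]
By Tanaka's formula, $x$ solves the first equation of~\eqref{eq:chart} with $dW^1=\iota\,d\widetilde W$. The other two equations determine $y$ and $z$.

\emph{The endpoint.} By~\eqref{eq:layer}, $\sup_t\ell_t|\sigma_t|=o_\PP(1)$. So $\sup_t|X_t-\gamma_t|=o_\PP(1)$. In particular, $X$ stays in the chart with probability $1-o(1)$, and $w(X_t)=w_t+o_\PP(1)$ uniformly in $t$. Also
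\[
\int_0^1u^2\,dt=L,\qquad\int_0^1x_t\,dt=O_\PP(\e^{4/5}),\qquad\int_0^1x_t^2\,dt=O_\PP(\e^{6/5}),
\]
where the first integrand is the second component of $u$. Hence $x_1=O_\PP(\e^{4/5})$ and $y_1=L+O_\PP(\sqrt\e)$, and the martingale part of $z_1$ is $O_\PP(\e^{11/10})$. Off $J$ we have $x=\ell|\sigma|$, and on $J$ we have $|x-\bar x|\le\ell|\sigma|$. Therefore
\[
z_1=\frac{2\varrho\,\mathcal E}{3L}+\varrho^2\int_0^{2\pi}(1-\cos\theta)\cos\theta\,d\theta+o_\PP(\e^{4/5})=o_\PP(\e^{4/5}),
\]
because the integral equals $-\pi$ and $\frac23\mathcal E=\pi L\varrho$. Move from $X_1$ along $N$ to the boundary, then along $T$ to $y=L$, and then use~\eqref{eq:holder}. This gives
\[
\ds(X_1,b)\le x_1+|y_1-L|+C|z_1|^{1/2}=o_\PP(\e^{2/5}).
\]

\emph{The action.} The cross term $\int_JL'\xi\sin\theta\,dt$ is at most $C|J|^{1/2}(\int_J\xi^2dt)^{1/2}=o_\PP(\e^{2/5})$ in absolute value. The stochastic integral in $\mathcal S(u)$ is $O_\PP(\sqrt\e)$. By~\eqref{eq:layer} and~\eqref{eq:min},
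\[
\mathcal S(u)=\tfrac12(L+2\pi\varrho)^2+\tfrac13\mathcal E+o_\PP(\e^{2/5})=\tfrac12L^2+K_\gamma\e^{2/5}+o_\PP(\e^{2/5}).
\]
Apply Lemma~\ref{lem:control} with $h=\delta\e^{2/5}$ and $\Lambda=\frac12L^2+(K_\gamma+\delta)\e^{2/5}$. Since $\delta>0$ is arbitrary, the proposition follows.
\end{proof}

Proposition~\ref{prop:loop} and Proposition~\ref{prop:lower}, with $a_\e=a$ and $b_\e=b$, prove Theorem~\ref{thm:kernel}.

\section{Sharpness of the rate}\label{sec:sharp}
We return to Problems~1 and~2.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}, the following hold as $\e\downarrow0$.
\begin{enumerate}
\item Let the supremum run over marginals with smooth, strictly positive densities on $\Xb$. For every arc $\gamma$ as in Theorem~\ref{thm:kernel},
\[
(K_\gamma-o(1))\,\e^{2/5}\le\sup_{\mu_0,\mu_f}\Delta_\e(\mu_0,\mu_f)\le C\e^{2/5}.
\]
\item There are $\mu_0,\mu_f$, independent of $\e$, with unbounded densities of finite entropy, such that for all small $\e$
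\[
\frac{c\,\e^{2/5}}{\log^3(1/\e)}\le\mathcal J_\e(\mu_0,\mu_f)-\mathcal J_0(\mu_0,\mu_f)\le C\e^{2/5}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound in (1), fix $\e$ and let smooth positive marginals converge weakly to $\delta_a$ and $\delta_b$. The functions $c_\e$ and $c_0$ are continuous. So~\eqref{eq:static} shows that the supremum is at least $c_\e(a,b)-\frac12L^2$, and Theorem~\ref{thm:kernel} applies.

For (2), fix an arc with $L\le L_0$ and a large integer $k_0$. For $k\ge k_0$, let $A_k$ and $B_k$ be the parts of $\Xb$ within coordinate distance $4^{-k}$ of $(0,0,1/k)$ and $(0,L,1/k)$. Their $\ds$-diameters are at most $C2^{-k}$. Take probability weights $m_k$ proportional to $k^{-3}$, and put
\[
\mu_0=\sum_km_k\,\mP(\cdot\,|A_k),\qquad\mu_f=\sum_km_k\,\mP(\cdot\,|B_k).
\]
Both entropies are at most $C\sum km_k<\infty$.

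Let $\pi$ be any coupling, and let $\pi'$ be its restriction to $\bigcup_{i\ne j}A_i\times B_j$. The mass $n_i$ that $\pi'$ takes from $A_i$ equals the mass that it brings to $B_i$. On $A_i\times B_i$ we have $c_0\le\frac12L^2+C2^{-i}$. On $A_i\times B_j$, the inequality $c_0\ge\frac12L^2+L(\ds-L)$ and~\eqref{eq:margin} give
\[
c_0\ge\tfrac12L^2-L\lambda\bigl(\tfrac1j-\tfrac1i\bigr)+c\bigl|\tfrac1j-\tfrac1i\bigr|-C(2^{-i}+2^{-j}).
\]
The term with $\lambda$ integrates to zero against $\pi'$. For $i\ne j$ we have $|1/j-1/i|\ge\frac14(i^{-2}+j^{-2})$, which dominates the exponential errors when $k_0$ is large. Compare $\pi$ with a coupling that rematches the mass of $\pi'$ within the blocks $A_i\times B_i$. Since that coupling costs at least $\mathcal J_0$, we obtain
\begin{equation}\label{eq:rematch}
\int c_0\,d\pi\ge\mathcal J_0+c\sum_in_i\,i^{-2}.
\end{equation}

Now choose $k$ with $4^{-k}\le\e<4^{1-k}$. On $A_k\times B_k$ we have $c_0\le\frac12L^2+C\sqrt\e$. Proposition~\ref{prop:lower}, applied to a pair that minimizes $c_\e$ on this set, gives $c_\e-c_0\ge\frac12K_\gamma\e^{2/5}$ there. Elsewhere we use Lemma~\ref{lem:davies}. Since $\pi(A_k\times B_k)=m_k-n_k$, inequality~\eqref{eq:rematch} gives
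\[
\int c_\e\,d\pi-\mathcal J_0\ge c\,n_kk^{-2}+\tfrac12K_\gamma\e^{2/5}(m_k-n_k)-C\e\log\tfrac1\e\ge c\,m_k\e^{2/5}
\]
for small $\e$, uniformly in $\pi$. As $k\asymp\log\frac1\e$, the result follows from~\eqref{eq:static}.
\end{proof}

\section{Example}
We evaluate the constant for the system simulated in~\cite[Example 4.1]{Adu}.

\begin{example}
On the solid torus $\{x_1^2+x_2^2\le1\}\times S^1$, let
\[
g_1=\p_{x_1}+(2x_2+\cos\theta)\p_\theta,\qquad g_2=\p_{x_2}+(-2x_1+\sin\theta)\p_\theta.
\]
The reflected process does not depend on how the solid torus is embedded in $\R^3$, so our theorems apply. On the boundary, write $(x_1,x_2)=(\cos\varphi,\sin\varphi)$ and $\psi=\theta-\varphi$. Then
\[
T=-x_2g_1+x_1g_2=\p_\varphi+(\sin\psi-2)\p_\theta,\qquad[g_1,g_2]=-(3+2\sin\psi)\p_\theta.
\]
Along an arc with $\dot\gamma=LT$ we have $\dot\psi=-L(3-\sin\psi)$. A local first integral of $T$ is $\tilde z=\varphi+\int_0^\psi(3-\sin\psi')^{-1}d\psi'$. Therefore
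\[
w_t\ \text{is proportional to}\ \frac{3+2\sin\psi_t}{3-\sin\psi_t},
\]
which determines $K_\gamma$ through~\eqref{eq:K}. The control of Proposition~\ref{prop:loop} makes its loop where $\sin\psi_t$ is largest.

If the terms $\cos\theta$ and $\sin\theta$ are removed from the frame, we get the Heisenberg structure over a disk. Then $w_t\equiv1$, and $K_\gamma=5\pi^{2/5}(\nu/6)^{3/5}L^{6/5}\approx2.73\,L^{6/5}$. Thus convexity of the disk does not remove the correction.
\end{example}

\section{Conclusion}
On every smooth bounded non-characteristic domain of a three-dimensional contact structure, the worst-case excess of the reflected bridge over optimal transport has order exactly $\e^{2/5}$. The $O(\e)$ estimate known for finite-entropy marginals in Euclidean space fails on all such domains. Along a uniquely minimizing boundary arc, the excess is, to leading order, the cost of an Airy boundary layer together with one small loop.

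We have not determined the rate for a fixed pair of continuous positive densities, which may be faster than $\e^{2/5}$. The lower bounds are proved only in dimension three, and we do not know whether the exponent $2/(2s+1)$ is optimal for $s\ge3$.

\end{document}
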